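# Minimax Adaptive Batch Sizes from One Convex Program: A Random Pricing Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive batch active learning fixes a quadrature tolerance, solves a linear program, and queries the support of the solution. We ask how large this support is, compared with what the tolerance requires. With the original objective, it can be exponentially too large. We show that a random objective repairs this: give each candidate an independent exponential price and take the cheapest feasible weights. If every sub-pool has an $\epsilon$-accurate batch of $s$ points, then the priced program at tolerance $(1+\gamma)\epsilon$ returns $O_\gamma(s)$ points in expectation, with an exponential tail. This holds for every kernel, and indeed for every seminorm used to measure the error. There is no logarithmic factor, and the program is never told $s$. The result follows from a robust form of the theorem that basic solutions of linear programs are sparse, in which approximate linear dependence replaces exact dependence. For Sobolev kernels we also find the exact order of the batch size, which grows with the batch size cap even at a fixed tolerance.

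## 1 Introduction

A batch active learner must decide how many labels to request in each round. Adachi et al. (2024) proposed that a numerical tolerance should make this decision. Their method, AdaBatAL, looks for probability weights on a candidate pool that integrate certain test functions to within the tolerance. A linear program (LP) maximizes a reward over these weights, and the candidates with nonzero weight form the batch. No search over batch sizes is needed.

Their analysis bounds the error of the batch. For its size they offer a heuristic: a looser tolerance should leave fewer constraints active, and hence fewer weights nonzero. The only guarantee is the preset cap on the batch size.

This leaves a basic question. *Does optimizing a linear objective over a tolerance region produce a batch as small as the tolerance allows?* Results on the existence of small quadrature rules do not answer it. They show that the region contains a sparse point, while an LP may return any of its extreme points.

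We show that the answer is no for a general reward, and yes, in the minimax sense, for a suitable random objective.

**Contributions**

1. **Sparsity from approximate dependence.** If any $m$ candidates are approximately linearly dependent, the cheapest feasible weights have $O(m)$ nonzero entries in expectation (Theorem 1). The feasible region can be any closed convex set, and the threshold in "approximately" is sharp.
2. **Minimax batch size.** For every error seminorm, one convex program attains the optimal worst-case batch size up to a constant factor, given any fixed relative increase in tolerance (Theorem 2). The safety and reward guarantees of AdaBatAL are retained.
3. **Explicit sizes.** We bound the batch size by the kernel spectrum (Theorem 3). For Sobolev smoothness $\alpha$ and cap $n$, its exact order is $(n/\epsilon^2)^{1/(2\alpha+1)}$ (Proposition 2).
4. **An exponential gap.** On an explicit pool, the original LP selects $n-1$ points for every $\epsilon<1$. The priced program keeps 99% of the reward gain with $O(\epsilon^{-2}\log n)$ points (Proposition 1).

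## 2 Background

We write $|w|_0$ for the number of nonzero entries of $w$. The letter $C$ denotes an absolute constant, and logarithms are natural.

**Kernel quadrature.** The pool consists of points $x_1,\dots,x_N$ with positive probability weights $\mu\in\mathbb R^N$. Functions on the pool are identified with vectors. Let $K$ be a kernel with reproducing kernel Hilbert space $\mathcal H$, and put $K_{\max}=\max_iK(x_i,x_i)^{1/2}$. The worst-case error of weights $w$ over the unit ball of $\mathcal H$ is the maximum mean discrepancy $\|w-\mu\|_{\rm MMD}$, where
$$\|z\|_{\rm MMD}^2=\sum_{i,l}z_iz_lK(x_i,x_l).$$

**Nyström test functions.** Fix a cap $n\ge3$ and landmarks $X_{\rm nys}$. Let $(\lambda_j,u_j)$ be the $n-2$ leading eigenpairs of $K(X_{\rm nys},X_{\rm nys})$, omitting any with $\lambda_j=0$. The functions $\psi_j=\lambda_j^{-1/2}u_j^\top K(X_{\rm nys},\cdot)$ are orthonormal in $\mathcal H$, so $\sum_j\psi_j(x)^2\le K(x,x)$. The moment constraints of AdaBatAL say that $\|w-\mu\|_{\rm box}\le\epsilon$, where
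$$\|z\|_{\rm box}=\sqrt{n-2}\,\max_j|z^\top\psi_j|.$$

**Constraints and rewards.** Candidate $i$ satisfies an unknown constraint with probability $q_i$ and is otherwise discarded. Its reward is $g_i$, so its expected reward is $R_i=g_iq_i$.

## 3 Adaptive Batches by Random Pricing

### 3.1 Problem Setting

Let $\|\cdot\|$ be any seminorm on $\mathbb R^N$. Examples are the two above and the worst-case error over any bounded function class. For $\epsilon>0$, the *tolerance region* is
$$P_\epsilon=\{w\in\mathbb R^N:\ \mathbf 1^\top w=1,\ \ \|w-\mu\|\le\epsilon,\ \ q^\top w\ge q^\top\mu\}.$$
Let $w_{\rm LP}$ maximize $R^\top w$ over the nonnegative vectors in $P_\epsilon$. For the box seminorm, this is AdaBatAL.

For a nonempty sub-pool $T$, let $\mu_T$ be the uniform distribution on $T$. The **minimax batch size** $s(\epsilon)$ is the least $s$ such that, for every $T$, some real vector $a$ supported on at most $s$ points of $T$ satisfies
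$$\mathbf 1^\top a=1,\qquad\|a-\mu_T\|\le\epsilon.$$
Any method that selects $\epsilon$-accurate batches needs $s(\epsilon)$ points on some sub-pool, even with signed weights and unlimited computation.

### 3.2 Convex Programming Formulation

Choose $\theta\in(0,1]$ and set $c=\theta\mu+(1-\theta)w_{\rm LP}$. Draw independent exponential variables $\xi_1,\dots,\xi_N$ of mean one. The **priced program** is
$$\text{minimize}\quad\sum_{i=1}^N\frac{\xi_i}{c_i}\,w_i\qquad\text{subject to}\quad w\in P_\epsilon,\quad R^\top w\ge R^\top c,\quad w\ge0.\tag{1}$$
We denote its solution by $w_*$.

The reward constraint keeps a fraction $1-\theta$ of the largest possible gain $R^\top(w_{\rm LP}-\mu)$. In the basic case $\theta=1$, we have $c=\mu$ and $w_{\rm LP}$ is not needed.

### 3.3 Adaptive Batch Sizes

A basic solution of $Aw=b$, $w\ge0$ has fewer than $m$ nonzero entries if any $m$ columns of $A$ are linearly dependent. Dependence means that any $m$ coordinates carry a whole line along which the equations stay satisfied. Our first theorem asks only for a long enough segment.

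**Theorem 1.** *Let $Q\subseteq\mathbb R^N$ be closed and convex, and let $c\in Q$ have positive entries. Let $m\ge1$ be an integer and $\delta\in(0,1]$. Suppose that some probability vector $p$ with positive entries has the following property.*

> **(D)** *Every set of $m$ indices contains the support of a vector $z$ with $c\pm z\in Q$ and $\sum_ip_i|z_i|/c_i\ge2(1+\delta)$.*

*Then the minimizer $w_*$ of $\sum_i\xi_iw_i/c_i$ over the nonnegative vectors in $Q$ is almost surely unique, and*
$$\mathbb E\,(1+\delta/2)^{|w_*|_0}\le(2400/\delta)^m.\tag{2}$$
*In particular, if $\delta=1$, then $\mathbb E|w_*|_0\le20m$ and $\mathbb P(|w_*|_0\ge20m+t)\le(2/3)^t$ for $t\ge0$.*

Appendix A contains the proof. The vector $p$ does not appear in the program, so one solve benefits from the best choice of $p$ without computing it. The threshold 2 in (D) cannot be lowered (Proposition 3).

Our main result applies this to the priced program.

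**Theorem 2.** *For every seminorm and all $\mu,q,R,\theta,\epsilon$, the solution of (1) satisfies*
$$\mathbb E|w_*|_0\le120\,s(\theta\epsilon/4),\qquad\mathbb P\big(|w_*|_0\ge120\,s(\theta\epsilon/4)+t\big)\le(2/3)^t.$$
*Moreover, for every $\gamma\in(0,1]$,*
$$\mathbb E|w_*|_0\le\frac{75\log(4800/\gamma)}{\gamma^2}\;s\Big(\frac{\theta\epsilon}{1+\gamma}\Big),$$
*and $|w_*|_0$ exceeds this bound by $t$ with probability at most $(1+\gamma/4)^{-t}$.*

Appendix B contains the proof. Passing to a sub-pool cannot increase $s$, so the same bounds hold when (1) is run on any sub-pool. Take $\theta=1$. The largest expected batch size over all sub-pools then lies between $s(\epsilon)$ and $O_\gamma(1)\,s(\epsilon/(1+\gamma))$.

For kernels, other choices of $p$ give bounds that depend on the target weights.

**Theorem 3.** *(a) For the box seminorm, let $v_1\ge v_2\ge\cdots$ be the variances of the test functions under $c$. Then*
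$$\mathbb E|w_*|_0\le C\min_{r\ge0}\Big\{1+r+\frac{\sqrt n}{\theta\epsilon}\Big(\sum_{j>r}v_j\Big)^{1/2}\Big\}\le C\Big(1+\frac{K_{\max}\sqrt n}{\theta\epsilon}\Big).$$

*(b) For the MMD, let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of the covariance operator of $K(\cdot,x)$ under $x\sim c$. Then*
$$\mathbb E|w_*|_0\le C\Big(1+\sum_j\frac{\sigma_j}{\sigma_j+\theta^2\epsilon^2}\Big).$$

Appendix C contains the proof. The sum in (b) is the effective dimension of the kernel at the given tolerance.

### 3.4 Error Bounds

Proposition 1 of Adachi et al. (2024) concerns the batch that survives the unknown constraint. It states that the expected reward is at least $R^\top\mu$, and that the expected absolute integration error for $f\in\mathcal H$ is at most
$$(\epsilon_{\rm vio}K_{\max}+2\epsilon_{\rm nys}+\epsilon)\|f\|_{\mathcal H}.$$
Here $\epsilon_{\rm vio}=1-q^\top\mu$ and $\epsilon_{\rm nys}^2=\max_i\big(K(x_i,x_i)-\sum_j\psi_j(x_i)^2\big)$.

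Their proof uses only that $w\ge0$, $w\in P_\epsilon$ and $R^\top w\ge R^\top\mu$. Both guarantees therefore hold for $w_*$ under the box seminorm, whatever prices are drawn. Under the MMD they hold without the term $2\epsilon_{\rm nys}$.

### 3.5 How to Solve the Priced Program

For the box seminorm, (1) is the LP of AdaBatAL with a new objective and one extra row. Its solution is almost surely a vertex, and so has at most $n+1$ nonzero entries. For the MMD, (1) is a second-order cone program that needs no cap and no eigenfunctions. Neither case involves a rounding step.

## 4 Related Work

**Kernel Quadrature.** Hayakawa et al. (2022) introduced the positively weighted rules behind AdaBatAL. Bach (2017) obtained signed rules whose size is the effective dimension up to a logarithm. Neumayer et al. (2026, Theorem 1.4) construct positive rules on $O(r)$ nodes whose squared error is at most $1/r$ times the eigenvalue tail beyond $r$. They sample from a density built from the eigenfunctions, reweight, and then compress. The existence of positive rules of effective-dimension size is thus known. Theorem 3(b) adds that a randomly priced extreme point of the tolerance region already has this size. Theorem 2 goes beyond spectral bounds, because it matches the minimax size of each individual kernel and also covers non-Hilbert norms.

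**Discrepancy.** The closest algorithmic idea is due to Eldan and Singh (2018). They optimize a random linear functional over a convex body intersected with a cube, which makes a constant fraction of the coordinates integral. Dadush et al. (2018) show that such partial colorings can be found within a constant factor of a hereditary volume bound in any norm, with a logarithmic loss for full colorings. Reis and Rothvoss (2022) build equal-weight approximations in general norms by repeated halving. Their error bound is a sum over logarithmically many rounds, and they note that it can lose a logarithmic factor. Program (1), which allows unequal weights, goes from $N$ points to the final size in one solve. We know of no earlier guarantee of this kind that loses only a constant in size and $1+\gamma$ in tolerance for every norm.

**Random Programs and Convex Geometry.** Conditioning on the optimal support, as in Lemma 1, follows Dyer et al. (1986), who used it to bound the optimal value of an LP with random costs. Chen et al. (2013) prove sparsity for quadratic programs over the simplex with i.i.d. matrix entries. Lemma 2(a) is a volumetric Sauer–Shelah inequality in the spirit of Rudelson and Vershynin (2006). Lemma 2(b) rests on the Steiner formula for boxes (see Leinster, 2012). The use of Šidák's inequality in Appendix C follows Giannopoulos (1997).

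## 5 Examples

In all three examples, $\mu$ is uniform and $q=\mathbf 1$. In the first two, the landmarks are the whole pool. The proofs are in Appendix D.

### 5.1 Effect of the Objective

Let the pool be $\{\pm1\}^d$, with $N=2^d$ and $n=N+1$. Put $K(x,y)=\frac1{N-1}\sum_\chi\chi(x)\chi(y)$, summed over the nonconstant Walsh characters, and use these characters as the eigenbasis. Let $g$ be the indicator of $x_0=(1,\dots,1)$.

**Proposition 1.** *For every $\epsilon\in(0,1)$, the AdaBatAL solution is unique and has $n-1$ nonzero entries. With the same box seminorm, (1) gives $\mathbb E|w_*|_0\le C(\theta\epsilon)^{-2}\log n$.*

### 5.2 Effect of the Cap

Let $N$ be odd, $x_i=i/N$, and $\alpha>1/2$. Consider the periodic Sobolev kernel on this grid,
$$K(x,y)=2\sum_{j=1}^{(N-1)/2}j^{-2\alpha}\cos2\pi j(x-y).$$

**Proposition 2.** *Let $\theta=1$ and $\epsilon\le1$. Let $n$ be even, with $\epsilon^{-1/\alpha}\le n-2\le N-1$, and put $\beta=((n-2)/\epsilon^2)^{1/(2\alpha+1)}$. For the box seminorm, every nonnegative $w\in P_\epsilon$ has $|w|_0\ge\beta/4$, and $\mathbb E|w_*|_0\le C_\alpha\beta$. For the MMD, $\mathbb E|w_*|_0\le C_\alpha\epsilon^{-1/\alpha}$.*

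With box constraints, raising the cap therefore forces larger batches under any objective. The MMD version has no such dependence.

### 5.3 Sharpness of the Thresholds

**Proposition 3.** *For $\|\cdot\|=\|\cdot\|_1$ we have $s(2)=1$. For $\epsilon<2$, every nonnegative $w\in P_\epsilon$ has $|w|_0\ge(1-\epsilon/2)N$, although $P_\epsilon$ satisfies (D) with $m=2$ and with $\epsilon$ in place of $2(1+\delta)$.*

Thus the length in (D) cannot be taken below 2, and the factor $1+\gamma$ in Theorem 2 cannot be taken below 1.

## 6 Discussion and Limitations

A tolerance and a single linear objective suffice to choose a minimax batch size, up to the factors in Theorem 2, provided that the objective is drawn at random.

Our benchmark is the worst sub-pool. We do not claim to approximate the sparsest feasible vector for one particular target. The constants are not optimized and may exceed the caps used in practice, and we do not know the best dependence on $\gamma$. The results concern exact minimizers and the construction of one batch. We have not studied regret over many rounds or run experiments.

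# Appendix

## A Proof of Theorem 1

We bound the probability of a batch of size $k$ by a sum $V_k$ of volumes of projections of a dual body. Condition (D) controls all the $V_k$ through $V_0,\dots,V_{m-1}$. A doubling inequality then bounds these first $m$ terms.

For $A\subseteq\mathbb R^k$, we write $A_T$ for its projection onto the coordinates in $T$. Volumes are taken in the ambient coordinate space. In dimension zero, a nonempty set has volume one. The coordinate vectors are $e_i$, and $y^+$ is the positive part of $y$.

### A.1 Reductions

Substitute $u_i=w_i/c_i$. Then $Q$ becomes a closed convex set $U\ni\mathbf 1$, and we minimize $\xi^\top u$ over $U\cap\mathbb R_+^N$. Put $\eta=1/(1+\delta)$. Condition (D) says that any $m$ indices support a vector $\zeta$ with
$$\mathbf 1\pm\zeta\in U,\qquad\eta\sum_ip_i|\zeta_i|\ge2.\tag{3}$$

For $\xi\in(0,\infty)^N$, a minimizer exists because the sublevel sets are compact. The optimal value is a finite concave function of $\xi$, and every minimizer is a supergradient. This function is differentiable almost everywhere. At such points the minimizer $u(\xi)$ is unique and equals the gradient, so it is measurable. We consider only these $\xi$.

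Next we smooth $U$. For integers $\ell\ge1$, let $U_\ell$ be the sum of $U$ and the closed Euclidean ball of radius $1/\ell$. It still satisfies (3). Its minimizers $u_\ell(\xi)$ cost at most $\xi^\top u(\xi)$, so they are bounded. Every limit point lies in $U\cap\mathbb R_+^N$ and is optimal there. Hence, almost surely, $u_\ell\to u$ and $|u|_0\le\liminf_\ell|u_\ell|_0$. By Fatou's lemma, it suffices to prove (2) for each $U_\ell$.

Every point of $U_\ell$ lies in a closed ball contained in $U_\ell$. We may therefore assume that **$\mathbf 1$ is interior to $U$, and each normal cone of $U$ is $\{0\}$ or a ray.**

Define the dual cone and its truncation,
$$U^*=\{y:\ y^\top u\ge0\text{ for all }u\in U\},\qquad B=\{y\in U^*:\ \|y^+\|_1\le1\}.$$
Every $y\in B$ satisfies $0\le y^\top\mathbf 1\le1$, and hence $\|y\|_1\le2$. Thus $B$ is compact and convex, and it contains $0$. Put
$$V_k=k!\sum_{|S|=k}\operatorname{vol}(B_S).$$
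Then $V_0=1$, and $V_k=0$ for $k>N$.

Let $\pi$ be a probability vector, and let $\mathbf i=(i_1,\dots,i_k)$ be a tuple of indices in its support. Set
$$B^\pi(\mathbf i)=\{(y_{i_1}/\pi_{i_1},\dots,y_{i_k}/\pi_{i_k}):\ y\in B\}\subseteq\mathbb R^k.$$
This set has volume zero if an index is repeated. Consequently,
$$\mathbb E_{\mathbf i\sim\pi^{\otimes k}}\operatorname{vol}B^\pi(\mathbf i)=k!\sum_{S\subseteq\operatorname{supp}\pi,\ |S|=k}\operatorname{vol}(B_S)\le V_k,\tag{4}$$
with equality if $\pi$ has full support.

### A.2 From Batch Sizes to Volumes

**Lemma 1.** $\mathbb P(|u(\xi)|_0=k)\le V_k$ *for all $k\ge0$.*

*Proof.* The case $k=0$ is trivial. Fix $S$ with $|S|=k\ge1$, and suppose that $u(\xi)$ has support $S$.

The point $\mathbf 1$ is interior to both $U$ and $\mathbb R^N_+$. The normal cone of their intersection is therefore the sum of their normal cones (Rockafellar, 1970, Corollary 23.8.1). So optimality gives a multiplier $y$ with
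$$y\le\xi,\qquad y_S=\xi_S,\qquad y^\top u'\ge y^\top u(\xi)\quad\text{for all }u'\in U.$$
Since $y^\top u(\xi)=\xi^\top u(\xi)\ge0$, we have $y\in U^*$.

We claim that $\xi_S$ determines $y$. Suppose that $\xi'_S=\xi_S$ and that $u(\xi')$ also has support $S$. The two objectives agree on vectors supported in $S$, so uniqueness gives $u(\xi')=u(\xi)$. The two multipliers then lie on one ray. They agree and are nonzero on $S$, so they are equal.

Now fix $v\in(0,\infty)^S$. Either no price vector with $\xi_S=v$ gives support $S$, or all those that do satisfy $\xi_i\ge y_i$ for $i\notin S$, with one fixed $y\in U^*$ such that $y_S=v$. In the second case, the density of $\xi_S$ at $v$, times the conditional probability of support $S$, is at most
$$\exp\Big(-\sum_{i\in S}v_i-\sum_{i\notin S}y_i^+\Big)=e^{-\|y^+\|_1}\le e^{-h(v)}.$$
Here $h(v)=\inf\{t>0:v\in tB_S\}$, and the last step uses $y/\|y^+\|_1\in B$. Therefore
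$$\mathbb P(\operatorname{supp}u(\xi)=S)\le\int_{\mathbb R^S}e^{-h(v)}\,dv=\int_0^\infty e^{-t}\operatorname{vol}(tB_S)\,dt=k!\operatorname{vol}(B_S).$$
Summing over $S$ proves the lemma. ∎

### A.3 Two Volume Inequalities

**Lemma 2.** *Let $A\subset\mathbb R^k$ be nonempty, compact and convex, and let $\eta,\lambda>0$. Put $A_T^\eta=\{v:\ v+[0,\eta]^T\subseteq A_T\}$, and let $d_1$ denote $\ell_1$ distance. With sums over all $T\subseteq\{1,\dots,k\}$,*

*(a)* $\ \operatorname{vol}(A)\le\sum_T\eta^{k-|T|}\operatorname{vol}(A_T^\eta)$;

*(b)* $\ \int_{\mathbb R^k}e^{-\lambda d_1(v,A)}\,dv\le\sum_T(2/\lambda)^{k-|T|}\operatorname{vol}(A_T)$.

*Proof.* Let $D$ be compact and convex, and let $D'$ be its projection deleting coordinate $i$. Lines parallel to $e_i$ meet $D$ in intervals. Fubini's theorem thus gives, for $t\ge0$,
$$\operatorname{vol}(D)\le\eta\operatorname{vol}(D')+\operatorname{vol}\big(D\cap(D-\eta e_i)\big),\tag{5}$$
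$$\operatorname{vol}(D+[0,t]e_i)=t\operatorname{vol}(D')+\operatorname{vol}(D).\tag{6}$$

(a) Starting from $A$, apply (5) to every term for $i=1,\dots,k$ in turn. All the sets remain compact and convex. Index a final term by the set $T$ of coordinates at which the intersection was taken. Its coefficient is $\eta^{k-|T|}$. Convexity gives $(D\cap(D-\eta e_i))+[0,\eta]e_i\subseteq D$, and projections preserve such inclusions. Hence the final set lies in $A_T^\eta$.

(b) Let $W=\prod_i[-t_i,t_i']$, where all $t_i,t'_i$ are independent exponentials of rate $\lambda$. If $a\in A$ is nearest to $v$ in $\ell_1$, then
$$\mathbb P(v\in A+W)\ge\mathbb P(v-a\in W)=e^{-\lambda d_1(v,A)}.$$
So the integral is at most $\mathbb E\operatorname{vol}(A+W)$. Iterating (6) gives
$$\operatorname{vol}(A+W)=\sum_T\operatorname{vol}(A_T)\prod_{i\notin T}(t_i+t_i').$$
Taking expectations finishes the proof. ∎

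### A.4 Projections of Large Dimension

**Lemma 3.** $V_k\le\sum_{j<m}\binom kj\eta^{k-j}V_j$ *for all $k\ge0$.*

*Proof.* Fix a tuple $\mathbf i$ of distinct indices and let $A=B^p(\mathbf i)$. We show that $\operatorname{vol}(A_T^\eta)=0$ when $|T|\ge m$.

Take $\zeta$ as in (3), supported in $\{i_t:t\in T\}$. For $y\in B$ we have $y^\top(\mathbf 1\pm\zeta)\ge0$, so $|y^\top\zeta|\le y^\top\mathbf 1\le1$. The nonzero functional
$$L(v)=\sum_{t\in T}p_{i_t}\zeta_{i_t}v_t$$
therefore maps $A_T$ into $[-1,1]$. By (3), it maps $[0,\eta]^T$ onto an interval of length at least 2. Hence $A_T^\eta$ is empty or lies in one level set of $L$, and it has volume zero.

Lemma 2(a) now gives
$$\operatorname{vol}B^p(\mathbf i)\le\sum_{|T|<m}\eta^{k-|T|}\operatorname{vol}B^p(\mathbf i_T).$$
This also holds for tuples with repeats, where the left side vanishes. Average over $\mathbf i\sim p^{\otimes k}$ and use (4). ∎

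### A.5 A Doubling Inequality

**Lemma 4.** *For $j\ge1$ and $\lambda>0$,*
$$V_j^2\le e^{4\lambda j}\sum_{l=0}^{2j}\binom{2j}l(2/\lambda)^{2j-l}\,2^lV_l.$$

*Proof.* Assume $V_j>0$. Give each ordered $j$-tuple of distinct indices, with underlying set $S$, the probability $\operatorname{vol}(B_S)/V_j$. This law is invariant under permutations, so all its coordinates have the same marginal $\pi$. Every $j$-set $S$ with $\operatorname{vol}(B_S)>0$ lies in the support of $\pi$.

Draw $\mathbf i$ from this law, and then draw $v$ uniformly from $B^\pi(\mathbf i)$. With respect to $\pi^{\otimes j}$ times Lebesgue measure, the pair $(\mathbf i,v)$ has density
$$V_j^{-1}\,\mathbb 1\{v\in B^\pi(\mathbf i)\}\le V_j^{-1}.\tag{7}$$
Let $y$ be the element of $B$ of least Euclidean norm with $y_{i_t}/\pi_{i_t}=v_t$ for all $t$. This is a measurable choice. Let $(\mathbf i',v',y')$ be an independent copy of $(\mathbf i,v,y)$.

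By convexity, $y+y'\in2B$. This vector defines a point of $2B^\pi(\mathbf i,\mathbf i')\subset\mathbb R^{2j}$. Comparing that point with $(v,v')$ gives
$$\Delta:=d_1\big((v,v'),\,2B^\pi(\mathbf i,\mathbf i')\big)\le\sum_{t=1}^j\frac{|y'_{i_t}|}{\pi_{i_t}}+\sum_{t=1}^j\frac{|y_{i'_t}|}{\pi_{i'_t}}.$$
The index $i_t$ has law $\pi$ and is independent of $y'$. So each term of the first sum has mean at most $\mathbb E\|y'\|_1\le2$. The same holds for the second sum, and thus $\mathbb E\Delta\le4j$.

Jensen's inequality and (7) yield
$$e^{-4\lambda j}\le\mathbb Ee^{-\lambda\Delta}\le V_j^{-2}\;\mathbb E_{\mathbf k\sim\pi^{\otimes2j}}\int_{\mathbb R^{2j}}e^{-\lambda d_1(x,\,2B^\pi(\mathbf k))}\,dx.$$
Apply Lemma 2(b) to $A=2B^\pi(\mathbf k)$. By (4), each projection of $A$ onto $l$ coordinates has expected volume at most $2^lV_l$. This gives the stated sum. ∎

### A.6 Completing the Proof

Let $M=\max_{j<m}V_j$, so that $1\le M<\infty$. By Lemma 3, $V_l\le M(1+\eta)^l\le M2^l$ for every $l$.

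If $M>1$, choose $1\le j<m$ with $V_j=M$. Lemma 4 with $\lambda=1/3$ gives
$$M^2\le Me^{4j/3}(6+4)^{2j}\le M\cdot400^j.$$
In all cases, then, $M\le400^m$.

Put $\rho=1+\delta/2$. Then $(1-\rho\eta)^{-1}=2(1+\delta)/\delta\le4/\delta$ and $\rho/(1-\rho\eta)\le6/\delta$. By Lemmas 1 and 3,
$$\mathbb E\rho^{|u|_0}\le M\sum_{j<m}\sum_{k\ge j}\binom kj\eta^{k-j}\rho^k=M\sum_{j<m}\frac{\rho^j}{(1-\rho\eta)^{j+1}}\le\frac{4M}\delta\sum_{j<m}\Big(\frac6\delta\Big)^j\le M\Big(\frac6\delta\Big)^m.$$
This proves (2). The statements for $\delta=1$ follow from Jensen's and Markov's inequalities, since $2400<(3/2)^{20}$. ∎

## B Proof of Theorem 2

Let $Q=\{w\in P_\epsilon:R^\top w\ge R^\top c\}$. The vector $c$ is a positive probability vector in $Q$, and $\|c-\mu\|\le(1-\theta)\epsilon$. Hence
$$\mathbf 1^\top z=q^\top z=R^\top z=0\ \text{ and }\ \|z\|\le\theta\epsilon\quad\Longrightarrow\quad c\pm z\in Q.\tag{8}$$

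We verify (D) with $p=c$, for which the sum in (D) is $\|z\|_1$. Fix $\kappa>1$, put $s=s(\theta\epsilon/\kappa)$, and let $k>s$ be an integer. Split any set of $m=3k$ indices into blocks $T_1,T_2,T_3$ of size $k$.

For each block, let $a^{(l)}$ be a vector as in the definition of $s$, and set $z^{(l)}=\kappa(a^{(l)}-\mu_{T_l})$. Then $\mathbf 1^\top z^{(l)}=0$ and $\|z^{(l)}\|\le\theta\epsilon$. At least $k-s$ entries of $z^{(l)}$ equal $-\kappa/k$. Since its entries sum to zero,
$$\|z^{(l)}\|_1\ge2\kappa(1-s/k).$$

Two homogeneous equations in three unknowns have a nonzero solution. So there is $t\in\mathbb R^3$ with $\|t\|_1=1$ such that $z=\sum_lt_lz^{(l)}$ is orthogonal to $q$ and $R$. This $z$ satisfies the hypotheses of (8). The blocks are disjoint, so $\|z\|_1\ge2\kappa(1-s/k)$.

With $\kappa=4$ and $k=2s$, condition (D) holds with $\delta=1$ and $m=6s$. Theorem 1 gives the first two claims.

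With $\kappa=1+\gamma$ and $k=\lceil4s/\gamma\rceil$, we have $\kappa(1-s/k)\ge(1+\gamma)(1-\gamma/4)\ge1+\gamma/2$. So (D) holds with $\delta=\gamma/2$ and $m\le15s/\gamma$. By (2),
$$\mathbb E(1+\gamma/4)^{|w_*|_0}\le(4800/\gamma)^{15s/\gamma}.$$
Since $\log(1+\gamma/4)\ge\gamma/5$, Jensen's and Markov's inequalities give the remaining claims. ∎

## C Proof of Theorem 3

**Lemma 5.** *Let $c$ be a positive probability vector, let $a_1,\dots,a_N\in\mathbb R^D$, and put $\tau^2=\sum_ic_i\|a_i\|_2^2$. Let $E\subseteq\mathbb R^N$ be a subspace of codimension at most $d$. There is a positive probability vector $p$ such that any set $T$ of $m\ge\max\{2d,32\}$ indices supports vectors $z,z'\in E$ with*
$$\sum_i\frac{p_i|z_i|}{c_i}\ge4,\quad\Big\|\sum_iz_ia_i\Big\|_\infty\le\frac{384\tau}m,\qquad\sum_i\frac{p_i|z'_i|}{c_i}\ge4,\quad\Big\|\sum_iz'_ia_i\Big\|_2\le\frac{96\tau}{\sqrt m}.$$

*Proof.* If $\tau=0$, take $p=c$ and rescale any nonzero vector of $E$ supported in $T$.

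Otherwise take $p_i\propto c_i(\|a_i\|_2+\tau)$. The normalizing constant is at most $2\tau$, so the vectors $b_i=c_ia_i/p_i$ satisfy $\|b_i\|_2\le2\tau$. The vectors $t\in\mathbb R^T$ with $(c_it_i/p_i)_i\in E$ form a subspace of dimension at least $m/2$. Let $\Pi$ be the orthogonal projection onto it, and let $G\sim\mathcal N(0,\Pi)$.

Since $0\le\Pi_{ii}\le1$,
$$\mathbb E\|G\|_1=\sqrt{2/\pi}\sum_i\Pi_{ii}^{1/2}\ge\sqrt{2/\pi}\operatorname{tr}\Pi\ge3m/8.$$
The $\ell_1$ norm is $\sqrt m$-Lipschitz, so Gaussian concentration gives
$$\mathbb P(\|G\|_1\le m/8)\le e^{-m/32}.\tag{9}$$

Put $Y=\sum_{i\in T}G_ib_i$. As $\Pi\preceq I$, we have $\sum_j\operatorname{Var}Y_j=\mathbb E\|Y\|_2^2\le4\tau^2m$.

A standard normal variable $Z$ satisfies $\mathbb P(|Z|\le x)\ge e^{-1/x^2}$ for $x>0$. Indeed, for $x\le1$ the left side is at least $0.68x$ and the right side is at most $x^2/e$. For $x\ge1$,
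$$\mathbb P(|Z|>x)\le\sqrt{2/\pi}\,e^{-x^2/2}/x\le1/(2x^2)\le1-e^{-1/x^2}.$$

The inequality of Šidák (1967) states that a centered Gaussian vector satisfies $\mathbb P(\|Y\|_\infty\le x)\ge\prod_j\mathbb P(|Y_j|\le x)$. Therefore
$$\mathbb P(\|Y\|_\infty\le12\tau)\ge\exp\Big(-\frac{4\tau^2m}{144\tau^2}\Big)=e^{-m/36}.$$
By (9), some outcome has both $\|G\|_1>m/8$ and $\|Y\|_\infty\le12\tau$. For this outcome, take $z_i=32c_iG_i/(mp_i)$.

Markov's inequality gives $\mathbb P(\|Y\|_2\le3\tau\sqrt m)\ge5/9>e^{-m/32}$. The same rescaling of a suitable outcome gives $z'$. ∎

*Proof of Theorem 3.* (a) Order the test functions by decreasing variance and fix $r$. Let $E$ be the orthogonal complement of $\mathbf 1,q,R,\psi_1,\dots,\psi_r$. Take $a_i=(\psi_j(x_i)-c^\top\psi_j)_{j>r}$, so that $\tau^2=\sum_{j>r}v_j$. For $z\in E$,
$$\|z\|_{\rm box}=\sqrt{n-2}\,\Big\|\sum_iz_ia_i\Big\|_\infty.$$
By Lemma 5 and (8), condition (D) holds with $\delta=1$ once
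$$m\ge\max\{2r+6,\ 32,\ 384\sqrt n\,\tau/(\theta\epsilon)\}.$$
Theorem 1 gives the first bound. For the second, take $r=0$ and use $\sum_jv_j\le K_{\max}^2$.

(b) Let $r=\#\{j:\sigma_j>\theta^2\epsilon^2\}$. Let $E$ be the orthogonal complement of $\mathbf 1,q,R$ and the first $r$ eigenfunctions, evaluated on the pool. Let $a_i$ be the component of $K(\cdot,x_i)-\sum_lc_lK(\cdot,x_l)$ that is orthogonal in $\mathcal H$ to those eigenfunctions. Then $\tau^2=\sum_{j>r}\sigma_j$, and $\|z'\|_{\rm MMD}=\|\sum_iz'_ia_i\|_{\mathcal H}$ for $z'\in E$.

Condition (D) thus holds with $\delta=1$ once $m\ge\max\{2r+6,\,32,\,96^2\tau^2/(\theta\epsilon)^2\}$. Theorem 1 finishes the proof, because
$$r+\frac{\tau^2}{\theta^2\epsilon^2}=\sum_j\min\Big\{1,\frac{\sigma_j}{\theta^2\epsilon^2}\Big\}\le2\sum_j\frac{\sigma_j}{\sigma_j+\theta^2\epsilon^2}.\qquad∎$$

## D Proofs for the Examples

*Proof of Proposition 1.* The test functions are $\chi/\sqrt{N-1}$, so $\|z\|_{\rm box}=\max_\chi|z^\top\chi|$. Also $\mu^\top\chi=0$ and $\chi(x_0)=1$. Fourier inversion gives, for $w\in P_\epsilon$,
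$$R^\top w=w(x_0)=\frac1N\Big(1+\sum_\chi w^\top\chi\Big)\le\frac{1+(N-1)\epsilon}N.$$
Equality holds exactly when $w^\top\chi=\epsilon$ for all $\chi$, that is, when $w=\epsilon e_{x_0}+(1-\epsilon)\mu$. This vector is feasible, and all of its $N=n-1$ entries are positive.

For the priced program, draw $s$ independent points from any $\mu_T$. By Hoeffding's inequality, their empirical distribution has box error greater than $t$ with probability at most $2(N-1)e^{-st^2/2}$. Hence $s(t)\le\lceil2t^{-2}\log(2N)\rceil$, and Theorem 2 applies. ∎

*Proof of Proposition 2.* On the pool, the test functions are $\sqrt2j^{-\alpha}\cos2\pi jx$ and $\sqrt2j^{-\alpha}\sin2\pi jx$ for $1\le j\le(n-2)/2$, up to an orthogonal change of basis within each pair. Put $\hat w(j)=\sum_lw_le^{2\pi\mathrm i jx_l}$. Adding the squares of the two constraints at frequency $j$ gives
$$|\hat w(j)|^2\le\epsilon^2j^{2\alpha}/(n-2).\tag{10}$$

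Let $w\ge0$ be feasible, with $b=|w|_0$. The Fejér kernel $F(x)=\sum_{|j|<2b}(1-\frac{|j|}{2b})e^{2\pi\mathrm ijx}$ is nonnegative, and $F(0)=2b$. Therefore
$$\sum_{|j|<2b}\Big(1-\frac{|j|}{2b}\Big)|\hat w(j)|^2=\sum_{i,l}w_iw_lF(x_i-x_l)\ge2b\sum_iw_i^2\ge2.$$
The term $j=0$ equals 1, and the other coefficients sum to $2b-1$. So some $1\le j<2b$ has $|\hat w(j)|^2\ge1/(2b)$.

If $b\le(n-2)/4$, then (10) applies to this $j$. It gives $(2b)^{2\alpha+1}\ge(n-2)/\epsilon^2$, that is, $b\ge\beta/2$. Otherwise $b>(n-2)/4\ge\beta/4$, since $n-2\ge\epsilon^{-1/\alpha}$ implies $\beta\le n-2$.

For the upper bounds, the variances $v_j$ and the eigenvalues $\sigma_j$ run through the numbers $j^{-2\alpha}$, each twice. In Theorem 3(a), take $r=\lceil\beta\rceil$. Then $\sum_{j>r}v_j\le C_\alpha\beta^{1-2\alpha}$ and $\sqrt n/\epsilon\le\sqrt2\beta^{\alpha+1/2}$, which gives $C_\alpha\beta$. In Theorem 3(b), use $\sum_j\min\{1,j^{-2\alpha}\epsilon^{-2}\}\le C_\alpha\epsilon^{-1/\alpha}$. ∎

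*Proof of Proposition 3.* Any two probability vectors are within $\ell_1$ distance 2, so $s(2)=1$. A probability vector $w$ with $b$ nonzero entries has $\|w-\mu\|_1\ge2(1-b/N)$, which gives the lower bound. Finally, take $p=c=\mu$. For distinct $i,l$, the vector $z=\frac\epsilon2(e_i-e_l)$ satisfies $\mu\pm z\in P_\epsilon$ and $\|z\|_1=\epsilon$. ∎
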